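# Trading precision for rank in low-rank approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-precision low-rank approximations store their leading columns in high precision. We ask how many columns are needed if both factors of $XY^T$ must instead lie in one $t$-bit floating-point format with unit roundoff $u=2^{-t}$. We assume that the product is evaluated exactly, that exponents are unrestricted, and that no high-precision scalars are stored. Let $\phi$ be the piecewise linear interpolant of $w(w+1)/2$ at the nonnegative integers. Suppose that the $j$-th singular component requires unit roundoff $u^{w_j}$, with the $w_j>0$ fixed and $t$ large. We prove that, in the worst case over matrices of all sizes, $\sum_j\phi(w_j)$ columns are necessary and $\sum_j\lceil\phi(w_j)\rceil$ are sufficient. The storage is therefore quadratic in the $w_j$, whereas in mixed precision it is linear. For rank-one matrices, $1,2,3,4,5,6,\dots$ columns give optimal worst-case errors $u,u^{3/2},u^2,u^{7/3},u^{8/3},u^3,\dots$, up to factors polynomial in $t$. For factors with one exponent per column, the lower bound already holds for random matrices of polynomial size.

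**Key words.** Mixed precision, low-rank approximations, QR factorization, multiword arithmetic, lower bounds

**MSC codes.** 65F55, 65G50, 68Q17

## 1. Introduction

The memory taken by a low-rank approximation $A\approx XY^T$ depends on the number of columns of the factors and on the precision of their entries. Amestoy *et al.* [1] showed that this precision can decrease along with the singular values. This gives representations

$$A\approx X^1{Y^1}^T+X^2{Y^2}^T+\cdots \tag{1.1}$$

in which each pair of blocks has its own format. Finer allocations of bits are studied in [6, 13]. Buttari, Mary and Pacteau [5] compute (1.1) directly, with a truncated pivoted QR factorization that lowers its precision as the trailing submatrix shrinks. They also show an image for which running the whole factorization in the lowest precision, at the same rank, is unsatisfactory.

This suggests a question. *Is the high precision in (1.1) needed at all, or can additional columns in the lowest precision replace it?*

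Let the lowest precision have $t$ significand bits, which we call a *word*, and let $u=2^{-t}$. Consider one pair of columns that requires unit roundoff $u^w$, with $w$ an integer. Splitting both columns into $w$ words and dropping the negligible products gives $w(w+1)/2$ low-precision pairs, as in multiword matrix multiplication [9, 16]. This looks wasteful. The information fits in $w$ words per entry, and Toom–Cook multiplication [12] needs only $2w-1$ products.

We show that this count is nevertheless optimal, and we find what happens between integer values of $w$. The answer is given by

$$\phi(w)=\sum_{a=0}^{\infty}\max(w-a,0). \tag{1.2}$$

Throughout, $XY^T$ is evaluated exactly, there is no overflow or underflow, and nothing is stored besides $X$ and $Y$. Our contributions are as follows.

1. In section 3 we prove explicit lower bounds on the number of columns of any low-precision factorization, however it is obtained. For floating-point factors the hard matrix has exponential size. For factors with one exponent per column, a random matrix of polynomial size suffices.
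2. In section 4 we approximate a rank-one term to accuracy $O(u^w)$ with $\lceil\phi(w)\rceil$ columns, for any real $w>0$ and $t\ge\lceil w\rceil+3$. For instance, two columns deliver one and a half words. We then combine this construction with the truncated pivoted QR factorization.
3. In section 5 we compare the two bounds for components requiring unit roundoffs $u^{w_1},\dots,u^{w_k}$, with the $w_j$ fixed and $t\to\infty$. The worst-case number of columns $r$ satisfies
$$\sum_{j=1}^k\phi(w_j)\le r\le\sum_{j=1}^k\lceil\phi(w_j)\rceil. \tag{1.3}$$
This determines $r$ when $k=1$ and when the $w_j$ are integers.

The closest work on exchanging precision for rank is by El Mountasser and Jbilou [8]. They spend the memory saved by a lower precision on additional singular components, which helps as long as the truncation error dominates the rounding error. Saha *et al.* [18] compute low-precision factors by randomization, and Gribonval *et al.* [11] quantize a rank-one matrix optimally with a single pair of columns. Lower bounds are known under a dithered quantization model [19] and, for a related format, from covering numbers [20]. Counting bits gives only a bound linear in $w$ for our problem. We are not aware of an earlier superlinear bound for arbitrary factors, or of the fractional accuracies attained here.

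## 2. Background

We write $x^+=\max(x,0)$, and $\langle x\rangle$ for the distance from $x$ to the nearest integer. Logarithms are in base 2. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\circ$ is the entrywise product.

### 2.1. Formats

The significands and the floating-point numbers of precision $t$ are

$$\mathcal S=\{s\in\mathbb Z:|s|\le2^t\},\qquad \mathbb F=\{s2^\alpha:s\in\mathcal S,\ \alpha\in\mathbb Z\}.$$

A lower bound for $\mathbb F$ also holds for any bounded exponent range. A matrix is in *block floating-point* format if each column is a power of two times a vector with entries in $\mathcal S$.

Let $\delta$ be an absolute tolerance, such as $\varepsilon\|A\|_F$. Suppose a rank-one term has norm at most $\delta u^{-w}$, with $w>0$. Rounding its two vectors with unit roundoff $u^w$ changes it by at most $3\delta$ in the Frobenius norm. This is the principle behind (1.1). It stores components with singular values $\sigma_j\le\delta u^{-w_j}$ in about $\sum_jw_j$ words per row of each factor.

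### 2.2. The function $\phi$

The function (1.2) is convex, nondecreasing, and zero for $w\le0$. For an integer $q\ge0$ and $0\le f\le1$,

$$\phi(q+f)=\frac{q(q+1)}2+(q+1)f.$$

Its inverse $\psi$ on $[0,\infty)$ is 1-Lipschitz. For a positive integer $r$, it is given by

$$\psi(r)=q+\frac p{q+1},\qquad\text{where}\quad r=\frac{q(q+1)}2+p,\quad0\le p\le q. \tag{2.1}$$

### 2.3. QR factorization with Businger–Golub pivoting

Column pivoting [4] produces $AP=QR$ with

$$|R_{jj}|\ge\|R_{j:m,l}\|_2,\qquad l\ge j. \tag{2.2}$$

In particular, the $|R_{jj}|$ are nonincreasing. The product of the first $l$ of them equals the product of the singular values of the first $l$ columns of $AP$. Hence

$$\prod_{j\le l}|R_{jj}|\le\prod_{j\le l}\sigma_j(A). \tag{2.3}$$

This inequality is classical. See Gilles [10] for its use in deriving convergence rates.

## 3. Lower bounds

Fix integers $r\ge1$ and $b_1\ge\dots\ge b_k\ge1$, where $b_j$ is the number of bits required by component $j$. Set

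$$B=\sum_jb_j,\qquad H(e)=\sum_j(b_j-e)^+,\qquad T=t+4+\left\lceil\tfrac12\log r\right\rceil.$$

The idea is to look at the fractional parts of $2^{-e}A$, to a fixed accuracy, for several levels $e$. For our test matrices, each such view still contains about $H(e)$ bits per row. A low-precision column influences only about $2t$ consecutive levels, so the same information has to be stored repeatedly. Adding up over levels $T$ apart produces $\phi$:

$$\sum_{a\ge0}H(e+aT)=T\sum_j\phi\left(\frac{b_j-e}T\right). \tag{3.1}$$

That a middle digit of a product depends on many input bits is familiar in complexity theory [3]. In subsection 3.2 we measure this dependence with the factorization norm method of communication complexity [14].

We will also use the following fact, valid for $c\ge0$:

$$\nu\ge0\ \text{ and }\ \nu\ge H(e)-c\quad\Longrightarrow\quad\nu\ge H(e+c). \tag{3.2}$$

Indeed, if $H(e+c)>0$, then the first term of $H$ alone drops by $c$ between $e$ and $e+c$.

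### 3.1. One product modulo a power of two

Define the tent function $\tau(\lambda)=\min(\lambda,2T-\lambda)^+$.

**Lemma 3.1.** *For every integer $\lambda$ there is a map $\operatorname{cut}_\lambda:\mathcal S\to\mathbb Z$, taking at most $2^{\tau(\lambda)}$ values, such that*

$$\big\langle2^{-\lambda}(s-\operatorname{cut}_\lambda(s))\,s'\big\rangle\le\frac1{64r}\qquad\text{for all }s,s'\in\mathcal S.$$

*The map is identically zero when $\tau(\lambda)=0$.*

*Proof.* For $\lambda\le0$ take the zero map, and for $0<\lambda\le T$ take $s\bmod2^\lambda$. In both cases the bracket contains an integer.

For $\lambda>T$, round $s$ toward zero to a multiple of $2^\kappa$, where $\kappa=\lambda+t+2-2T$. The quantity in the bracket then has modulus at most

$$2^{\kappa+t-\lambda}=4^{t+1-T}\le\frac1{64r}.$$

The map takes at most $2\lfloor2^{2T-\lambda-2}\rfloor+1$ values. If $\lambda\le2T-2$, this number is at most $2^{2T-\lambda}$. Otherwise the map is zero. ∎

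For a vector of exponents $h=(h_1,\dots,h_r)$, put

$$\nu_h(e)=\sum_{l=1}^r\tau(e-h_l),$$

where an entry $h_l=\infty$ contributes nothing. For $0\le\lambda<T$ we have $\tau(\lambda)+\tau(\lambda+T)=T$, and $\tau$ vanishes at all other points of $\lambda+T\mathbb Z$. Therefore

$$\sum_{a\ge0}\nu_h(e+aT)\le rT. \tag{3.3}$$

In view of (3.1), it remains to compare $\nu_h$ with $H$.

### 3.2. Floating-point factors

Let $I_j=\{\pm\frac12,\pm\frac32,\dots,\pm\frac{2^{b_j}-1}2\}$. Our test matrix $A_b$ has order $n=2^B$. Its rows and columns are indexed by $I_1\times\dots\times I_k$, and

$$(A_b)_{ii'}=\sum_{j=1}^k2^{-b_j}\,i_j\,i'_j.$$

It is exactly of the form (1.1), with $b_j$-bit entries in the $j$-th pair of columns. The $k$ vectors $(i_j)_i$ are mutually orthogonal and have squared norms $n(4^{b_j}-1)/12$. Thus $A_b$ has rank $k$ and

$$\sigma_j(A_b)=\frac n{12}\left(2^{b_j}-2^{-b_j}\right). \tag{3.4}$$

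Write $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$.

**Lemma 3.2.** *For an integer $e\ge0$, the matrix $K$ with entries $\chi(2^{-e}(A_b)_{ii'})$ satisfies $\|K\|_2\le n2^{-H(e)/2}$.*

*Proof.* The matrix $K$ is a Kronecker product of $k$ factors. The $j$-th factor has order $N=2^{b_j}$ and entries of modulus one, so its norm is at most $N$. Up to unitary diagonal scalings, it is also a submatrix of the unnormalized Fourier matrix of order $N2^e$, so its norm is at most $\sqrt{N2^e}$. The smaller of these bounds is $N2^{-(b_j-e)^+/2}$. ∎

**Theorem 3.3.** *Let $X,Y\in\mathbb F^{n\times r}$ satisfy $\|A_b-XY^T\|_F\le2^dn$ for an integer $d\ge0$. With $L=\lceil b_1/T\rceil$ and $E=b_1+2T$,*

$$r\left(1+\frac{4L\log(2E)}T\right)\ge\sum_{j=1}^k\phi\left(\frac{b_j-d-4}T\right). \tag{3.5}$$

*If $X$ and $Y$ are in block floating-point format, then*

$$r\ge\sum_{j=1}^k\phi\left(\frac{b_j-d-6}T\right). \tag{3.6}$$

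*Proof.* Fix representations $X_{il}=s_{il}2^{\alpha_{il}}$ and $Y_{i'l}=s'_{i'l}2^{\alpha'_{i'l}}$. Let $\Delta=A_b-XY^T$.

*Step 1: selecting the exponents.* Let $\mathcal W$ be the set of the $E-1$ integers strictly between $-2T$ and $b_1$. The *pattern* of a position $(i,i')$ is the vector whose $l$-th entry is $\alpha_{il}+\alpha'_{i'l}$ if this sum lies in $\mathcal W$, and $\infty$ otherwise.

There are at most $E^r$ patterns. Those occurring fewer than $n^2/(2E^r)$ times cover less than half of the positions. Hence some pattern $h$ occurs on a set $M$ of positions with

$$|M|\ge\frac{n^2}{2E^r},\qquad\frac1{|M|}\sum_{(i,i')\in M}\Delta_{ii'}^2\le2\cdot4^d. \tag{3.7}$$

*Step 2: restricting to $M$.* For an integer $z$, let $J_{l,z}$ be the indicator matrix of the condition $\alpha_{il}+\alpha'_{i'l}=z$. Then

$$(J_{l,z})_{ii'}=\int_0^1\chi(\vartheta\alpha_{il})\,\chi\big(\vartheta(\alpha'_{i'l}-z)\big)\,d\vartheta.$$

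For any matrix $Z$, the product $J_{l,z}\circ Z$ is thus an average of unitary diagonal scalings of $Z$. So $\|J_{l,z}\circ Z\|_2\le\|Z\|_2$.

The indicator of the symbol $\infty$ is the all-ones matrix minus $\sum_{z\in\mathcal W}J_{l,z}$. Entrywise multiplication by it increases the norm by a factor of at most $E$. The indicator $J_M$ of $M$ is an entrywise product of $r$ matrices of these two kinds, which gives

$$\|J_M\circ Z\|_2\le E^r\|Z\|_2. \tag{3.8}$$

*Step 3: one level.* Let $e$ be an integer with $d+4\le e<b_1$, and let $K$ be as in Lemma 3.2. At all positions, define

$$\widetilde K_{ii'}=\chi\Big(\sum_{l:\,h_l\ne\infty}2^{h_l-e}\operatorname{cut}_{e-h_l}(s_{il})\,s'_{i'l}\Big).$$

This matrix has at most $2^{\nu_h(e)}$ distinct rows, and its Frobenius norm is $n$. Hence $\|\widetilde K\|_*\le2^{\nu_h(e)/2}n$.

An exponent sum $z\notin\mathcal W$ has $\tau(e-z)=0$, so the corresponding cut is zero. Applying Lemma 3.1 to all $r$ terms gives

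$$|K_{ii'}-\widetilde K_{ii'}|\le2\pi\left(2^{-e}|\Delta_{ii'}|+\tfrac1{64}\right),\qquad(i,i')\in M.$$

By (3.7), the root mean square of this difference over $M$ is at most $2\pi(\sqrt2/16+1/64)<1$. Both matrices have entries of modulus one, so

$$\frac{|M|}2\le\operatorname{Re}\sum_{(i,i')\in M}K_{ii'}\overline{\widetilde K_{ii'}}\le\|J_M\circ K\|_2\,\|\widetilde K\|_*. \tag{3.9}$$

Inserting (3.7), (3.8) and Lemma 3.2 yields

$$\nu_h(e)\ge H(e)-4r\log E-4\ge H(e)-4r\log(2E).$$

*Step 4: adding the levels.* The pattern $h$ does not depend on $e$. Sum the last inequality over the levels $e=d+4+aT<b_1$, $a\ge0$, of which there are at most $L$. Since $H$ vanishes at higher levels, (3.1) and (3.3) give (3.5).

In block floating-point format, all positions have the same pattern. Then $|M|=n^2$ and $J_M\circ K=K$, and (3.9) gives $\nu_h(e)\ge H(e)-2$. By (3.2), $\nu_h(e)\ge H(e+2)$, and the same summation gives (3.6). ∎

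The bound (3.6) is also informative for a fixed word length. Take $k=1$ and $d=0$. Since $\phi(w)\ge w^2/2$ for $w\ge0$, it gives $r=\Omega(b_1^2/\log^2b_1)$ as $b_1\to\infty$.

### 3.3. Random matrices of polynomial size

The matrix $A_b$ is very large and highly structured. For block floating-point factors, neither feature is needed.

**Theorem 3.4.** *Set $n_0=2B+\lceil k\log(65k)\rceil$ and $d_0=14+\lceil\frac12\log n_0\rceil$. Let $n\ge n_0$ and $m\ge2rTn_0$, and let*

$$A=U\operatorname{diag}(2^{b_1},\dots,2^{b_k})V^T,$$

*where the entries of $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{n\times k}$ are independent and uniform on $[-1,1]$. With probability at least $1-2^{2-B}$, the following holds. If $d\ge0$ is an integer and block floating-point factors with $r$ columns satisfy $\|A-XY^T\|_F\le2^d\sqrt{mn}$, then*

$$r\ge\sum_{j=1}^k\phi\left(\frac{b_j-d-d_0}T\right).$$

*Proof.* In the first two steps we consider a fixed group of $n_0$ columns of $A$ and the corresponding rows of $V$.

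*Step 1: separation.* Call the group *separating* if, for every $z\in\mathbb R^k$ with $\|z\|_\infty\ge1$ and $|z_j|\le2^{b_j+1}$ for all $j$, one of these rows $v^T$ satisfies $\langle v^Tz\rangle>1/16$.

Round such a $z$ to the nearest point $z'$ of $(16k)^{-1}\mathbb Z^k$. This preserves both constraints and changes each $v^Tz$ by at most $1/32$. There are at most $(65k)^k2^B$ possible points $z'$.

For a fixed $z'$, one term of $v^Tz'$ is uniform on an interval of length at least 2. So $v^Tz'\bmod1$ has density at most $3/2$, and $\langle v^Tz'\rangle\le3/32$ has probability below $1/2$. The group therefore fails to be separating with probability at most $(65k)^k2^{B-n_0}\le2^{-B}$.

Now condition on $V$, assume that the group is separating, and fix an integer $0\le e<b_1$. Say that a row of $2^{-e}A$ *matches* a vector in $\mathbb R^{n_0}$ if, on the group, they agree modulo 1 to within $1/32$ in every coordinate.

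Suppose two possible rows $x,x'$ of $U$ give matches to the same vector. Separation, applied to $z_j=2^{b_j-e}(x_j-x'_j)$, shows that $|x_j-x'_j|<2^{e-b_j}$ for all $j$. Hence a row matches a given vector with probability at most $2^{-H(e)}$.

*Step 2: counting.* A *configuration* consists of $n_0r$ significands $s'_{i'l}\in\mathcal S$ and $r$ offsets $\lambda_l\in\{0,\dots,2T-1\}$. The number of configurations is at most

$$2^{(t+2)n_0r}(2T)^r\le2^{2rTn_0}\le2^m.$$

Each configuration defines the list of vectors

$$\Big(\sum_l2^{-\lambda_l}\operatorname{cut}_{\lambda_l}(s_l)\,s'_{i'l}\Big)_{i'},\qquad s\in\mathcal S^r.$$

This list has at most $2^\nu$ elements, where $\nu=\sum_l\tau(\lambda_l)$.

Suppose $\nu\le H(e)-6$. The rows independently match some element of the list, each with probability at most $2^{-6}$. At least half of them do so with probability at most $2^m2^{-3m}$.

Call the group *bad* if it is not separating, or if this last event occurs for some level $e$ and some configuration with $\nu\le H(e)-6$. Since $m\ge2B$, a union bound shows that the group is bad with probability at most $2^{-B}+b_12^{-m}\le2^{1-B}$.

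*Step 3: choosing a group.* Form $\lfloor n/n_0\rfloor$ disjoint groups. Together they cover at least half of the columns. By Markov's inequality, fewer than half of the groups are bad with probability at least $1-2^{2-B}$. Assume this event.

Given $X$, $Y$ and $d$, at least half of the groups have mean squared error at most $4\cdot4^d$. Choose one that is not bad. On this group, at least half of the rows have mean squared error at most $8\cdot4^d$. Every error in these rows is at most $2^d\sqrt{8n_0}$.

Let $h_l$ be the sum of the exponents of the $l$-th columns of $X$ and $Y$, and let $d+d_0-6\le e<b_1$. The errors in the selected rows are then at most $2^e/64$. Take the configuration formed by the significands of $Y$ on the group and the offsets $e-h_l$, replacing an offset by 0 when its tent vanishes.

By Lemma 3.1, every selected row matches an element of the associated list. Since the group is not bad, $\nu_h(e)>H(e)-6$. By (3.2), $\nu_h(e)\ge H(e+6)$. Summing over $e=d+d_0-6+aT$ and using (3.1) and (3.3) proves the theorem. ∎

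## 4. Pivoted QR factorization with low-precision factors

We first approximate a scalar product $xy$, encoding $x$ and $y$ separately. We then apply this encoding to the entries of the QR factors.

The case of two terms shows the idea. Write $y\approx y_0+uy_1$, where $y_0$ and $y_1$ each fit in a word, and let $\theta\approx u^{-1/2}$ be a power of two. For integers $N$ and $\xi$ of about $t$ bits, consider

$$Ny_0+\frac\xi\theta\Big(y_0+\frac{y_1}\theta\Big)=\Big(N+\frac\xi\theta\Big)y_0+\frac\xi{\theta^2}\,y_1.$$

This should approximate $xy/u\approx(x/u)y_0+xy_1$. The upper half of $\xi$ makes $\xi/\theta^2$ close to $x$. The lower half supplies the fractional part of $x/u$, and $N$ corrects the integer part. Rounding $y_0+y_1/\theta$ to one word costs only $O(1/\theta)$. The error in $xy$ is therefore $O(u^{3/2})$.

Packing several short numbers into a word is the idea of Kronecker substitution; see, for example, [7]. Saving a product through a small parameter also recalls approximate bilinear algorithms [2]. In our setting no digits can be extracted after the multiplication, so the unwanted ones must be cancelled by other terms.

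### 4.1. Packing

**Lemma 4.1.** *Let $1\le p\le q$ be integers and let $\theta\ge2$ be a power of two. There is a nonnegative matrix $\Omega=(\omega_{al})_{0\le a\le q,\ 0\le l<p}$, with row sums at most 1 and column sums at most 2, that has the following property. For all reals $c_0,\dots,c_q$ with $|c_q|\le1$, there are integers $\xi_l$ and $N_a$ with $|\xi_l|\le3\theta^{q+1}$, $N_q=0$, and*

$$\big|c_a-N_a-\theta^{-p}(\Omega\xi)_a\big|\le\theta^{-p},\qquad0\le a\le q. \tag{4.1}$$

*Proof.* Let $\rho=q+1-p$. The first $p$ rows of $\Omega$ form the identity matrix. For $0\le\gamma<\rho$, set

$$\omega_{p+\gamma,l}=\begin{cases}\theta^{\,l\rho-(\gamma+1)p}&\text{if }l\rho<(\gamma+1)p,\\0&\text{otherwise.}\end{cases}$$

Along any row or column of this lower block, the nonzero entries are distinct negative powers of $\theta$. This gives the bounds on the sums.

We take $\xi_l=\eta_l+\theta^p\zeta_l$, where $\eta_l=\lfloor\theta^pc_l\rfloor\bmod\theta^p$. Whatever the integers $\zeta_l$ are, (4.1) holds for $a<p$ with suitable $N_a$.

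To choose the $\zeta_l$, put

$$g_\gamma=\sum_l\omega_{p+\gamma,l}\,\eta_l\in[0,\theta^p),\qquad z_\gamma=\lfloor\theta^pc_{p+\gamma}-g_\gamma\rfloor.$$

For $\gamma<\rho-1$, reduce $z_\gamma$ modulo $\theta^p$ to $[0,\theta^p)$. Leave $z_{\rho-1}\in[-2\theta^p,\theta^p]$ unchanged. Now convert from base $\theta^p$ to base $\theta^\rho$:

$$Z=\sum_{\gamma<\rho}z_\gamma\theta^{\gamma p}=\sum_{l<p}\zeta_l\theta^{l\rho},\qquad0\le\zeta_l<\theta^\rho\ \text{ for }l<p-1.$$

Since $|Z|\le2\theta^{p\rho}$, we have $|\zeta_{p-1}|\le2\theta^\rho$. Hence $|\xi_l|\le3\theta^{q+1}$ for all $l$.

Modulo integer multiples of $\theta^p$,

$$(\Omega\xi)_{p+\gamma}=g_\gamma+\sum_{l:\ l\rho<(\gamma+1)p}\zeta_l\theta^{l\rho-\gamma p}\equiv g_\gamma+Z\theta^{-\gamma p}\equiv g_\gamma+z_\gamma+f_\gamma,$$

where $f_\gamma\in[0,1)$ comes from the digits below $z_\gamma$. By the definition of $z_\gamma$, the right-hand side is within 1 of $\theta^pc_{p+\gamma}$ modulo $\theta^p$. This is (4.1).

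For $\gamma=\rho-1$, no term is omitted, there is no higher digit, and $z_\gamma$ was not reduced. All the congruences are then equalities, so $N_q=0$. ∎

### 4.2. Encoding a product

**Theorem 4.2.** *Let $r\ge1$, let $q$ be as in (2.1), and assume $t\ge q+3$. There are integers $h_l$ and maps $s_l,s'_l:[-1,1]\to\mathcal S$ such that, for all $x,y\in[-1,1]$,*

$$\Big|xy-\sum_{l=1}^r2^{h_l}s_l(x)s'_l(y)\Big|\le C_q\,u^{\psi(r)},\qquad C_q=(q+1)2^{q+5}. \tag{4.2}$$

*Consequently, there are maps $\mathsf X,\mathsf Y:\mathbb R\to\mathbb F^r$ such that, for all real $x$ and $y$,*

$$\big|xy-\mathsf X(x)^T\mathsf Y(y)\big|\le4C_q\,u^{\psi(r)}|xy|. \tag{4.3}$$

*Proof.* Let $p$ be as in (2.1) and let $\beta=2^t$. Let $\theta$ be the largest power of two with $\theta^{q+1}\le\beta/4$. Then $\theta\ge2$. Since $(2\theta)^{q+1}>\beta/4$, we also have

$$\theta^{-p}\le2^{q+2}\beta^{-p/(q+1)}. \tag{4.4}$$

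Truncating the base-$\beta$ expansion of $y$ gives $y_0,\dots,y_q\in\beta^{-1}\mathcal S$ with $|y-\sum_ay_a\beta^{-a}|\le\beta^{-q-1}$. With $c_a=\beta^{q-a}x/4$, it follows that

$$\Big|\tfrac14\beta^qxy-\sum_{a=0}^qc_ay_a\Big|\le\beta^{-1}\le\theta^{-p}.$$

If $p\ge1$, take $N_a$ and $\xi_l$ from Lemma 4.1. Note that $\xi_l\in\mathcal S$. If $p=0$, there are no $\xi_l$, and (4.1) holds with $N_a=\lfloor c_a\rfloor$ for $a<q$ and $N_q=0$.

Let $W_l$ be a multiple of $2/\beta$ nearest to $\sum_a\omega_{al}y_a$. This sum lies in $[-2,2]$, so $W_l\in(2/\beta)\mathcal S$ and the rounding error is at most $1/\beta$. We approximate $xy$ by

$$4\beta^{-q}\Big(\sum_{a<q}N_ay_a+\theta^{-p}\sum_{l<p}\xi_lW_l\Big). \tag{4.5}$$

Inside the parentheses there are three sources of error:

- truncating $y$ contributes at most $\theta^{-p}$;
- the errors in (4.1) contribute at most $(q+1)\theta^{-p}$;
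- rounding the $W_l$ contributes at most $p\theta^{-p}$.

The error of (4.5) is thus at most $8(q+1)\beta^{-q}\theta^{-p}$. By (4.4), this is at most $C_qu^{\psi(r)}$.

It remains to count the terms. For $a<q$, (4.1) gives

$$|N_a|\le\tfrac14\beta^{q-a}+\tfrac38\beta+1\le\beta^{q-a}.$$

So $N_a$ has a base-$\beta$ expansion with $q-a$ digits in $\mathcal S$. With these expansions, (4.5) has $\sum_{a<q}(q-a)+p=r$ terms. Each is a fixed power of two times two elements of $\mathcal S$, one depending only on $x$ and the other only on $y$. This proves (4.2).

For (4.3), scale a nonzero argument by a power of two so that its modulus lies in $(1/2,1]$. Apply (4.2), and absorb all powers of two into the exponents. Map a zero argument to the zero vector. ∎

### 4.3. Truncated QR factorization

Applied entrywise, (4.3) turns a rank-one matrix into $r$ low-precision pairs of columns, with relative Frobenius error at most $4C_qu^{\psi(r)}$. Algorithm 4.1 does this for each term of a truncated QR factorization. The size of the pivot now determines a number of columns, in place of a precision.

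**Algorithm 4.1** Truncated QR factorization with low-precision factors.

1. **Input:** $A\in\mathbb R^{m\times n}$, $\delta>0$, $t$.
2. Run QR with Businger–Golub pivoting for as long as $\sqrt n\,|R_{jj}|>\delta$. Let $k$ be the number of steps.
3. For $j\le k$, set $w'_j=t^{-1}\log(\sqrt n\,|R_{jj}|/\delta)$ and $r_j=\lceil\phi(w'_j)\rceil$.
4. For $j\le k$, encode column $j$ of $Q$ and row $j$ of $RP^T$ by (4.3) with $r_j$ terms. Append the results to $X$ and $Y$.
5. **Output:** $X$, $Y$.

Individual pivots may be far larger than the corresponding singular values. Because $\phi$ is convex, the total cost is still controlled by the spectrum.

**Theorem 4.3.** *Assume that Algorithm 4.1 is run in exact arithmetic and that $k\ge1$. Let $\bar w_j=t^{-1}\log(\sqrt n\,\sigma_j(A)/\delta)$ and $q=\lceil\bar w_1\rceil$, and assume $t\ge q+3$. Then $X$ and $Y$ have entries in $\mathbb F$ and at most $k+\sum_{j\le k}\phi(\bar w_j)$ columns, and*

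$$\|A-XY^T\|_F\le(1+4kC_q)\delta.$$

*Proof.* By (2.2), the discarded submatrix has Frobenius norm at most $\delta$, and row $j$ of $R$ has norm at most $\delta u^{-w'_j}$. Since $w'_j\le\bar w_1\le q$ and $\phi(q)$ is an integer, we have $w'_j\le\psi(r_j)\le q$. By (4.3), each of the $k$ terms contributes an error of at most $4C_q\delta$.

The sequences $(w'_j)$ and $(\bar w_j)$ are nonincreasing. By (2.3), each partial sum of the first is at most the corresponding partial sum of the second. For such sequences, the Tomić–Weyl inequality [15] states that $\sum_jf(w'_j)\le\sum_jf(\bar w_j)$ for every convex nondecreasing $f$. Take $f=\phi$ and use $r_j\le\phi(w'_j)+1$. ∎

## 5. The exchange rate between precision and rank

### 5.1. Combining the bounds

**Theorem 5.1.** *Fix reals $w_1\ge\dots\ge w_k>0$ and a power of two $\delta$. Let $\mathcal A_t$ be the set of real matrices of any size with rank at most $k$ and singular values $\sigma_j\le\delta u^{-w_j}$.*

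*(i) Let $q=\lceil w_1\rceil$ and $t\ge q+3$. Every $A\in\mathcal A_t$ has factors over $\mathbb F$ with $\sum_j\lceil\phi(w_j)\rceil$ columns such that*

$$\|A-XY^T\|_F\le4kC_q\,\delta.$$

*(ii) Let $1\le r<\sum_j\phi(w_j)$. There is a $c>0$ such that, for all sufficiently large $t$, some $A\in\mathcal A_t$ satisfies*

$$\|A-XY^T\|_F>u^{-c}\,\delta$$

*for all factors over $\mathbb F$ with $r$ columns.*

*Proof.* For (i), apply (4.3) with $\lceil\phi(w_j)\rceil$ terms to the $j$-th term of the singular value decomposition.

For (ii), choose $c>0$ with $r<\sum_j\phi(w_j-c)$. Let $b_j=\lfloor w_jt\rfloor$, $n=2^B$ and $A=(\delta/n)A_b$. This matrix lies in $\mathcal A_t$ by (3.4).

Suppose the error could be made at most $u^{-c}\delta$ for infinitely many $t$. Since $\delta/n$ is a power of two, (3.5) would apply with $d=\lceil ct\rceil$. As $t\to\infty$, we have $T/t\to1$, $L=O(1)$ and $\log E=O(\log t)$. In the limit, $r\ge\sum_j\phi(w_j-c)$, a contradiction. ∎

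This is the precise meaning of (1.3), where $r$ is the least number of columns that keeps the worst-case error within a constant multiple of $\delta$. Suppose, for example, that (1.1) has $k_i$ columns at unit roundoff $u^i$, for $i=1,2,\dots$. It occupies $\sum_ii\,k_i$ words per row. In the worst case, its replacement in the lowest precision needs exactly $\sum_ii(i+1)k_i/2$.

The same two bounds hold, with high probability, for block floating-point factors of the random matrices of Theorem 3.4. One takes $b_j=\lfloor w_jt\rfloor$ and $\delta=\sqrt{mn}$, and uses (4.2) for the upper bound. Dimensions $m=O(t^2)$ and $n=O(t)$ are then enough.

**Corollary 5.2** (rank one). *Fix $r\ge1$ and let $q$ be as in (2.1). Let $\varepsilon_r(t)$ be the supremum, over rank-one matrices $A$ of all sizes, of the infimum of $\|A-XY^T\|_F/\|A\|_F$ over factors in $\mathbb F$ with $r$ columns. There is a constant $c_r$ such that, for all sufficiently large $t$,*

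$$t^{-c_r}u^{\psi(r)}\le\varepsilon_r(t)\le4C_q\,u^{\psi(r)}.$$

*Proof.* The upper bound follows from (4.3). For the lower bound, take $A_b$ with $k=1$ and $b_1=(r+1)t$. Given $X$ and $Y$, let $d\ge0$ be the least integer such that the error is at most $2^dn$. Since $\psi$ is 1-Lipschitz, (3.5) gives

$$d\ge b_1-t\psi(r)-O(\log t).$$

The right-hand side is positive for large $t$, because $\psi(r)\le r$. The error therefore exceeds $2^{d-1}n$. Divide by $\|A_b\|_F\le2^{b_1}n$. ∎

**Corollary 5.3** (matrix products). *Fix $w>0$ and an inner dimension $k$. Say that $r$ products suffice if there is a constant $C$ with the following property. For all large $t$, all $m,n$, and all $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{n\times k}$, there are $X^l\in\mathbb F^{m\times k}$ and $Y^l\in\mathbb F^{n\times k}$ with*

$$\Big|UV^T-\sum_{l=1}^rX^l{Y^l}^T\Big|\le Cu^w\,|U|\,|V|^T.$$

*Then $r$ products suffice if and only if $r\ge\phi(w)$.*

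*Proof.* Sufficiency follows by applying (4.3) to the entries of $U$ and $V$.

For necessity, take $w_1=\dots=w_k=w$ and factor $A\in\mathcal A_t$ as $UV^T$ using its singular value decomposition. Then $\||U||V|^T\|_F\le\sum_j\sigma_j\le k\delta u^{-w}$. We obtain an error of at most $Ck\delta$ with $rk$ columns, so Theorem 5.1(ii) forces $rk\ge k\phi(w)$. ∎

Thus the multiword count of [9] is optimal when $w$ is an integer, even among schemes in which each factor may depend on both operands. Table 1 compares the counts.

| Accuracy $u^w$, with $w=$ | 1 | 3/2 | 2 | 7/3 | 8/3 | 3 | 13/4 | 4 | 7 |
|---|---|---|---|---|---|---|---|---|---|
| Splitting into $\lceil w\rceil$ words | 1 | 3 | 3 | 6 | 6 | 6 | 10 | 10 | 28 |
| Optimal | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 10 | 28 |

Table 1. *Number of low-precision columns for one rank-one term, as $t\to\infty$.*

### 5.2. Scope of the results

The absence of high-precision scalars matters. For an integer $w$, let $\gamma=\lfloor2^t/w^{w-1}\rfloor$. Any $x\in[-1,1]$ is within $\gamma^{-w}$ of $\gamma^{-w}P_x(\gamma)$, where $P_x$ has degree less than $w$ and integer coefficients of modulus at most $\gamma$. The values $P_x(z)$ at the integers $|z|<w$ lie in $\mathcal S$. By interpolation, $P_x(\gamma)P_y(\gamma)$ is a fixed real combination of the $2w-1$ products $P_x(z)P_y(z)$.

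This is the classical Toom–Cook method [12]. It shows that the format $XDY^T$, with $D$ a real diagonal matrix, needs at most $2w-1$ columns per term. By Theorem 5.1, for $w\ge3$ these few scalars cannot be dispensed with at the same rank. Schemes that reduce the products modulo integers, such as [17], also lie outside our model.

The bounds of sections 3 and 4 are explicit, but they match only as $t$ grows. For a word as short as that of bfloat16, the constants and logarithmic terms are significant. We claim no exact count for such a format, and we report no timings.

## 6. Conclusions and future work

We have determined, to within one column per singular component, the worst-case cost of representing a low-rank approximation as a product of two low-precision factors, as the word length grows. A component that needs $w$ words in mixed precision costs about $w(w+1)/2$ words in this form. Better rounding or a different factorization cannot remove this advantage of the representations of [1, 5]. Packing attains the intermediate accuracies, and a pivoted QR factorization can supply the terms to be encoded.

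Three questions remain. First, the two sides of (1.3) can differ when several $\phi(w_j)$ are fractional. The lower bound is not always attained, since the rank alone forces $k$ columns. Second, we do not know whether Theorem 3.4 extends to factors with an independent exponent in every entry. Third, the correction term in (3.5) is small only when $w_1\log t$ is small compared with $t$. Whether the quadratic law holds for floating-point factors with many more words is open.

## References

[1] P. Amestoy, O. Boiteau, A. Buttari, M. Gerest, F. Jézéquel, J.-Y. L'Excellent, and T. Mary, *Mixed precision low-rank approximations and their application to block low-rank LU factorization*, IMA J. Numer. Anal., 43 (2023), pp. 2198–2227.

[2] D. Bini, M. Capovani, F. Romani, and G. Lotti, *$O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication*, Inform. Process. Lett., 8 (1979), pp. 234–235.

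[3] R. E. Bryant, *On the complexity of VLSI implementations and graph representations of Boolean functions with application to integer multiplication*, IEEE Trans. Comput., 40 (1991), pp. 205–213.

[4] P. Businger and G. H. Golub, *Linear least squares solutions by Householder transformations*, Numer. Math., 7 (1965), pp. 269–276.

[5] A. Buttari, T. Mary, and A. Pacteau, *Truncated QR factorization with pivoting in mixed precision*, preprint, 2024.

[6] E. Carson, X. Chen, and R. Khan, *Integer-quantized hierarchical matrices with adaptive bit allocation*, arXiv:2610.40134, 2026.

[7] J.-G. Dumas, L. Fousse, and B. Salvy, *Simultaneous modular reduction and Kronecker substitution for small finite fields*, J. Symbolic Comput., 46 (2011), pp. 823–840.

[8] I. El Mountasser and K. Jbilou, *Low-precision rank compensation for matrices and tensor trains*, arXiv:2607.12969, 2026.

[9] M. Fasi, N. J. Higham, F. Lopez, T. Mary, and M. Mikaitis, *Matrix multiplication in multiword arithmetic: Error analysis and application to GPU tensor cores*, SIAM J. Sci. Comput., 45 (2023), pp. C1–C19.

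[10] M. A. Gilles, *Convergence rates for pivoted QR and LU*, arXiv:2607.26863, 2026.

[11] R. Gribonval, T. Mary, and E. Riccietti, *Optimal quantization of rank-one matrices in floating-point arithmetic, with applications to butterfly factorizations*, preprint, 2023.

[12] D. E. Knuth, *The Art of Computer Programming, Vol. 2: Seminumerical Algorithms*, 3rd ed., Addison-Wesley, 1997, sect. 4.3.3.

[13] R. Kriemann, *Hierarchical lowrank arithmetic with binary compression*, arXiv:2308.10960, 2023.

[14] N. Linial and A. Shraibman, *Lower bounds in communication complexity based on factorization norms*, Random Structures Algorithms, 34 (2009), pp. 368–394.

[15] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[16] K. Ozaki, T. Ogita, S. Oishi, and S. M. Rump, *Error-free transformations of matrix multiplication by using fast routines of matrix multiplication and its applications*, Numer. Algorithms, 59 (2012), pp. 95–118.

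[17] K. Ozaki, Y. Uchino, and T. Imamura, *Ozaki Scheme II: A GEMM-oriented emulation of floating-point matrix multiplication using an integer modular technique*, arXiv:2504.08009, 2025.

[18] R. Saha, V. Srivastava, and M. Pilanci, *Matrix compression via randomized low rank and low precision factorization*, arXiv:2310.11028, 2023.

[19] P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi, and S. Seal, *A nuclear-norm lower bound for dithered scalar quantization of matrix products*, arXiv:2609.05641, 2026.

[20] S. Zhang and R. Saab, *GPTQ-intrinsic LoRA: A near-optimal algorithm for low-precision quantization with low-rank adaptation*, arXiv:2606.01412, 2026.
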